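# Quickest Flows by Bisection and Counting

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let a network with $n$ nodes, $m$ arcs, integer capacities and nonnegative integer transmission times be given. The quickest flow problem asks for the least number of time steps in which $v$ units can be sent from a source to a sink. Burkard, Dlaska and Klinz showed by parametric search that it can be solved in $O(m^2\log^3 n\,(m+n\log n))$ time.

We give a short proof of this theorem which saves a factor $\log n$. We bisect on the value of a static flow and always move the endpoints of the search interval to breakpoints of the minimum cost function. These are signed sums of capacities, and a pigeonhole argument shows that the search stops after $O(m\log m)$ steps. Each step calls an arbitrary minimum cost flow routine three times. The same algorithm attains the weakly polynomial bound of Burkard, Dlaska and Klinz.

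## 1 Introduction

When a building is evacuated or a file is sent through a network, the question is how soon a given amount can reach its destination. The dynamic flows of Ford and Fulkerson [5] model this by giving each arc a transmission time as well as a capacity. The *quickest flow problem (QFP)* asks for a dynamic flow of prescribed value $v$ from one source to one sink which ends as early as possible. We work in discrete time and with integer data.

Let $|g_{max}|$ be the maximum value of a static flow, and put $\Delta_{max}:=\min\{v,|g_{max}|\}$. Burkard, Dlaska and Klinz [2] solved *(QFP)* with $O(\log\Delta_{max})$ minimum cost flow computations. With a second algorithm they obtained the strongly polynomial bound $O(m^2\log^3 n\,(m+n\log n))$. That algorithm runs Orlin's method [9] on symbolic costs inside Megiddo's parametric search [8], and it relies on further results about parametric shortest paths. Lin and Jaillet [7] later gave a cost scaling algorithm. Saho and Shigeno [11] refined their approach into a cancel-and-tighten algorithm running in $O(nm^2\log^2 n)$ time.

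All these strongly polynomial bounds are obtained by working inside a particular minimum cost flow algorithm. We show that this is unnecessary. A single bisection, with minimum cost flow as a black box, needs

$$O(\min\{1+\log\Delta_{max},\ m\log m\})$$

calls and so yields both bounds of [2]. The analysis uses no residual networks, node potentials or arc fixing. The gain is in simplicity: the algorithm of [11] remains faster.

Several ingredients have appeared before.

- Bisection on the static flow value is proposed in [2, Section 4.3], with a weakly polynomial analysis. The ratio formulation of *(QFP)* occurs in [2] and [7].
- Our counting lemma is a form of a lemma of Goemans, reported by Radzik [10]. We prove it by the pigeonhole count familiar from Erdős's problem on distinct subset sums (see [4]).
- The closest argument is that of Schlöter, Skutella and Tran [12, Section 4.2], who apply Goemans's lemma to differences of breakpoints on the time axis. Kamiyama [6] applies it, among other things, to signed sums of capacities. Both papers analyse Newton methods for several sources and sinks, and both call a *(QFP)* algorithm as a subroutine.
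- Dadush, Koh, Natura and Végh [3] use the same lemma to bound an accelerated Newton method for ratio problems over $0/1$ vectors. That setting does not include arbitrary capacities.

Our contribution is the observation that bisection itself is strongly polynomial for *(QFP)* once its endpoints are kept at breakpoints.

Section 2 fixes the model and states the classical results that we use. Section 3 reduces *(QFP)* to minimizing a function of one variable. The algorithm is described in Section 4 and its iterations are counted in Section 5. Section 6 contains some closing remarks.

## 2 Quickest Flows

Let $\mathcal N=(G,c,\tau)$ be a network on a weakly connected directed graph $G=(N,A)$ without loops or parallel arcs. It has $n$ nodes, $m\ge2$ arcs, a source $s$ and a sink $s'$. The capacities $c_{ij}$ and transmission times $\tau_{ij}$ are nonnegative integers, and $v$ is a positive integer.

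*Definition 1:* A *dynamic flow* of value $v$ for $[0,T]$ sends an integer amount $f_{ij}(t)\in[0,c_{ij}]$ into each arc $(i,j)$ at each time $t=0,\dots,T$. This amount reaches $j$ at time $t+\tau_{ij}$. At every node other than $s,s'$ and every time $t\le T$, arrivals equal departures. During $[0,T]$, the net amount leaving $s$ and the net amount reaching $s'$ both equal $v$.

We write $v(T)$ for the largest possible value for given $T$, and $T(v)$ for the least possible $T$ for given $v$. A dynamic flow of value $v$ for $[0,T(v)]$ is a *quickest flow*. □

A *static flow* is a real vector $g$ with $0\le g\le c$ which satisfies flow conservation outside $s$ and $s'$. Its value $|g|$ is the net outflow of $s$, and its cost is $\tau(g):=\sum\tau_{ij}g_{ij}$. The maximum value $|g_{max}|$ is an integer. We assume that it is positive, since otherwise *(QFP)* has no solution. Define

$$C(x):=\min\{\tau(g): g \text{ a static flow},\ |g|=x\},\qquad 0\le x\le|g_{max}| . \tag{1}$$

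The graph of $C$ is the lower boundary of a projection of the flow polytope onto the plane. Hence $C$ is continuous, convex and piecewise linear, with $C\ge0$ and $C(0)=0$.

Apart from textbook facts on static flows [1], we use two results. Both are also used in [2].

- *Ford and Fulkerson* [5]. For every integer $T\ge0$,

$$v(T)=\max_{0\le x\le|g_{max}|}\big((T+1)x-C(x)\big). \tag{2}$$

- *Orlin* [9]. A minimum cost flow problem with integer data can be solved, with an integral optimal flow, by a strongly polynomial algorithm in $O(m\log n\,(m+n\log n))$ time.

Let $MIN(n,m)$ be the time that the chosen routine needs to solve such a problem on $G$ with an additional return arc $(s',s)$. Data that are multiples of $1/2$ are handled by doubling.

Arithmetic operations have unit cost. This includes integer division, which the problem itself requires: a single arc gives $T(v)=\tau+\lceil v/c\rceil-1$. As in [2], a quickest flow is output as a list of paths with their rates and starting times.

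## 3 The Minimum Cost Function

Call a number $\sum\lambda_{ij}c_{ij}$ with all $\lambda_{ij}\in\{-1,0,1\}$ a *signed sum* of capacities. The following lemma contains all the network structure that the search needs.

*Lemma 1:* Every breakpoint of $C$ in $(0,|g_{max}|)$ is a signed sum of capacities, and every slope of $C$ is an integer.

*Proof:* Let $0<x<|g_{max}|$ and let $g$ attain $C(x)$. Call an arc *free* if $0<g_{ij}<c_{ij}$. Let $S$ be the set of nodes that can be reached from $s$ along free arcs, used in either direction.

If $s'\notin S$, then $x$ is the net flow out of $S$. Every arc entering or leaving $S$ is empty or saturated, so $x$ is a signed sum.

If $s'\in S$, take a simple path of free arcs from $s$ to $s'$. Let $\sigma\in\mathbb Z$ be its transmission time, with backward arcs counted negatively. Sending $\varepsilon$ along this path shows that $C(x+\varepsilon)\le C(x)+\sigma\varepsilon$ for all small $\varepsilon$ of either sign. By convexity equality holds, so $C$ is linear near $x$ with slope $\sigma$.

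Thus every breakpoint falls under the first case. As there are only finitely many signed sums, every linear piece contains a point that falls under the second. □

By a *corner* we mean $0$, $\Delta_{max}$, or a breakpoint of $C$ between them. All corners are integers. Put

$$R(x):=\frac{v+C(x)}{x},\qquad 0<x\le\Delta_{max}. \tag{3}$$

On each linear piece of $C$ the function $R$ has the form $\sigma+\delta/x$ and is therefore monotone. Moreover $R(x)\to\infty$ as $x\to0$. Hence $R$ has a smallest minimizer $x^*$, and $x^*$ is a corner.

*Lemma 2:* We have $T(v)=\lceil R(x^*)\rceil-1$. A quickest flow can be built in $O(nm)$ time from an integral minimum cost flow of value $x^*$.

*Proof:* Suppose that $v$ units can be sent during $[0,T]$. By (2), the concave function $(T+1)x-C(x)$, which starts at $0$, reaches the level $v$. Let $y$ be the first point where it does. Its slopes on $[0,y]$ are positive integers, so $y\le v$. Hence $0<y\le\Delta_{max}$ and $R(x^*)\le R(y)=T+1$.

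Conversely, let $T:=\lceil R(x^*)\rceil-1\ge0$. Decompose the given flow into cycles and at most $m$ simple $s$–$s'$ paths $P$ with integer values $g_P$, and discard the cycles. Allow up to $g_P$ units to start along $P$ at each integer time $t$ with $0\le t\le T-\tau(P)$. Every such schedule ends by time $T$, conserves flow and respects the capacities. The total allowance is at least

$$\sum_P\big(T+1-\tau(P)\big)g_P\ \ge\ (T+1)x^*-C(x^*)\ \ge\ v .$$

Use the allowances one path after another until exactly $v$ units are scheduled. The last path used runs at full rate for some number of steps, and carries the remainder in one further step. □

The structure theorem for $v(T)$ in [2, Theorem 1] also follows from Lemma 1, although the algorithm does not need it. Put $v(-1):=0$ and $\Delta(T):=v(T)-v(T-1)$. Let $T_0$ be the first $T$ with $v(T)>0$.

*Theorem 1:* *The differences $\Delta(T)$, $T\ge0$, are nondecreasing and lie in $\{0,1,\dots,|g_{max}|\}$. The function $v(T)$ is nondecreasing, and $v(T)>v(T-1)$ for $T\ge T_0$.*

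*Proof:* Let $[0,x_T]$ be the interval covered by the pieces of $C$ with slope at most $T$, where $x_T=0$ if there are none. All later slopes are at least $T+1$. So $x_T$ maximizes both $Tx-C(x)$ and $(T+1)x-C(x)$. Since (2) also holds for $T=-1$, we get $\Delta(T)=x_T$. This is an integer in $[0,|g_{max}|]$ which is nondecreasing in $T$ and positive at $T_0$. □

## 4 A Bisection Algorithm

It remains to find $x^*$. For $\theta\notin\mathbb Z$, let $X(\theta)$ be the maximizer of $\theta y-C(y)$ on $[0,\Delta_{max}]$. No slope of $C$ equals $\theta$, so $X(\theta)$ is unique and is a corner. It is the flow on the return arc in a minimum cost circulation, when that arc has capacity $\Delta_{max}$ and cost $-\theta$. Thus one minimum cost flow computation gives a value of either $C$ or $X$.

**Algorithm**

1. Set $l:=0$ and $u:=\Delta_{max}$.
2. While $l<u$:
   - put $x:=(l+u)/2$ and $\sigma:=2\big(C(x)-C(x-\tfrac12)\big)$;
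   - if $\sigma<R(x)$, set $l:=X(\sigma+\tfrac12)$; otherwise set $u:=X(\sigma-\tfrac12)$.
3. Compute an integral minimum cost flow of value $l$ and apply Lemma 2.

In words, we take the linear piece of $C$ at the midpoint and move one endpoint of the search interval past this entire piece.

*Lemma 3:* Throughout the algorithm, $l$ and $u$ are corners with $l\le x^*\le u$. Each iteration at least halves $u-l$.

*Proof:* The invariant holds initially. Suppose that it holds at the start of an iteration. The interval $[x-\frac12,x]$ lies in $[l,u]$ and has no integer in its interior. So $C$ is linear on it, with slope $\sigma$. Let $[a,b]$ be the maximal subinterval of $[0,\Delta_{max}]$ on which $C$ has this slope. Then $a<x\le b$. Since all slopes are integers, $a=X(\sigma-\frac12)$ and $b=X(\sigma+\frac12)$.

By convexity $C(y)\ge C(x)+\sigma(y-x)$, with equality on $[a,b]$. For $y>0$ this reads

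$$R(y)\ \ge\ \sigma+\frac{\delta}{y},\qquad\text{where }\ \delta:=v+C(x)-\sigma x=x\big(R(x)-\sigma\big), \tag{4}$$

again with equality for $y\in[a,b]$.

If $\delta>0$, then (4) gives $R(y)>R(b)$ for $0<y<b$. Hence $x\le b\le x^*$, and the algorithm sets $l:=b$.

If $\delta\le0$, then $a>0$, because $a=0$ would give $C(x)=\sigma x$ and $\delta=v$. Now (4) gives $R(y)\ge R(a)$ for $y\ge a$. Hence $x^*\le a<x$, and the algorithm sets $u:=a$. □

So the loop ends with $l=u=x^*$, and by Lemma 2 the output is a quickest flow.

## 5 A Strongly Polynomial Bound

The widths $u-l$ decrease geometrically, yet each of them is a combination of the same few numbers with small coefficients. This cannot go on for long.

*Lemma 4* (Goemans, see [10] and [12, Lemma 5]): Let $z_1,\dots,z_p$ be real numbers, $p\ge2$. Let $w_1,\dots,w_k$ be positive numbers with $w_{i+1}\le w_i/2$, each of which is a combination of $z_1,\dots,z_p$ with coefficients in $\{0,\pm1,\pm2\}$. Then $k=O(p\log p)$.

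*Proof:* Each $w_i$ exceeds the sum of all later ones, so the $2^k$ subset sums of $w_1,\dots,w_k$ are distinct. Each subset sum is a combination of $z_1,\dots,z_p$ with integer coefficients between $-2k$ and $2k$. Therefore

$$2^k\le(4k+1)^p . \tag{5}$$

Thus $k\le p\log_2(4k+1)$. This gives $k=O(p^2)$, and substituting back gives $k=O(p\log p)$. □

*Theorem 2:* *Let the capacities and transmission times be nonnegative integers, and let $v$ and $|g_{max}|$ be positive integers. The algorithm finds $T(v)$ and a quickest flow in time*

$$O\big(\min\{1+\log\Delta_{max},\ m\log m\}\cdot MIN(n,m)+nm\big).$$

*With Orlin's routine it is strongly polynomial and runs in time*

$$O\big(m\log n\,(m+n\log n)\cdot\min\{1+\log\Delta_{max},\ m\log n\}\big).$$

*In particular, (QFP) can be solved in $O(m^2\log^2 n\,(m+n\log n))$ time.*

*Proof:* Let $w_1,\dots,w_k$ be the values of $u-l$ at the start of the successive iterations. By Lemma 3 they are positive integers with $w_1=\Delta_{max}$ and $w_{i+1}\le w_i/2$. Hence $k\le1+\log_2\Delta_{max}$.

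Each $w_i$ is a difference of two corners. By Lemma 1, Lemma 4 applies to the $p=m+1$ numbers $\Delta_{max}$ and $c_{ij}$, $(i,j)\in A$. It gives $k=O(m\log m)$, which is $O(m\log n)$ because $m<n^2$.

Each iteration solves three minimum cost flow problems. One more gives $\Delta_{max}$: the return arc has capacity $v$ and cost $-1$, and all other costs are zero. Step 3 solves a last one and takes $O(nm)$ further time.

All data passed to the routine are multiples of $1/2$, bounded in absolute value by $\max\{v,\ \max c_{ij},\ 1+\sum\tau_{ij}\}$. So all numbers that occur have polynomial length. □

## 6 Summary and Concluding Remarks

Both running time bounds of [2] follow from one algorithm. The proof of strong polynomiality has three steps: breakpoints are signed sums of capacities, bisection can keep its endpoints at breakpoints, and a halving sequence of differences of such sums is short. We add two remarks.

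(1) Parametric search restricts the operations that the minimum cost flow routine may perform on the costs. Theorem 2 has no such restriction, so any faster routine for integer data improves it directly.

(2) Lemmas 3 and 4 apply unchanged if $\Delta_{max}$ is replaced by $|g_{max}|$. The search then minimizes $(v+\tau(g))/|g|$ over all static flows of positive value, again in $O(m\log m)$ iterations. This minimum is the optimal time horizon in the continuous-time model [7], so for integer data the method covers that model too.
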